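# Exact Recovery and Sharp Rates for Maximum Variance Unfolding by Laplacian Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum variance unfolding (MVU) embeds data by maximizing their variance under a Lipschitz constraint on a neighborhood graph. Arias-Castro and Pelletier asked how fast its solutions converge. We determine the rate for manifolds isometric to a convex domain and, more generally, to a domain that is star-shaped with respect to a ball around the mean. For $n$ samples in dimension $d$ and every small radius $r\ge K(\log n/n)^{1/d}$, the mean embedding error is zero if the manifold lies in an affine $d$-plane, and has exact order $r^2$ otherwise. The resulting rate $(\log n/n)^{2/d}$ is the square of the best earlier bound for MVU. We also show that adversarial errors of size $\Delta$ in the squared edge lengths cause an embedding error $O(\Delta/r^2)$. This order is optimal, and improves the bound $(nr^d)^5\Delta/r^4$ of Javanmard and Montanari for semidefinite localization. The proofs treat the Lagrange multipliers of the Lipschitz constraints as the weights of a graph Laplacian. We construct nonnegative weights for which the latent coordinates are exact first eigenvectors.

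## 1 Introduction

Many methods of manifold learning and sensor localization must infer a global configuration from distances between nearby points. Their accuracy depends on how local errors accumulate across the neighborhood graph. For maximum variance unfolding [1], the existing guarantees control this accumulation through shortest paths. Since shortest paths zigzag, those guarantees leave an error even when every local distance is exact.

We study MVU in the form analyzed in [2], as a variance maximization problem with a Lipschitz constraint:
$$
\max_{y_1,\dots,y_n\in\mathbb R^p}\ \operatorname{Var}(y),\qquad \text{s.t.}\quad |y_i-y_j|\le \ell_{ij}\quad\text{for all }\{i,j\}\in E. \tag{1}
$$
Here $E$ is the edge set of a neighborhood graph, and $\ell_{ij}$ approximates the distance between unknown points $x_i,x_j\in\mathbb R^d$. We allow any $p\ge d$. For $p\ge n$, Problem (1) is a semidefinite program in the Gram matrix. We center the solution $y$ and let $\hat y_i\in\mathbb R^d$ be its top $d$ principal component scores. With $\bar x$ the mean of the $x_i$, the embedding error is
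$$
\operatorname{err}(\hat y)=\min_{O\in \mathrm O(d)}\ \frac1n\sum_{i=1}^n|\hat y_i-O(x_i-\bar x)|.
$$

Arias-Castro and Pelletier [2] proved that MVU is consistent on manifolds isometric to a convex set, and obtained a rate for the optimal value. The first open problem in their discussion asks for a rate for the solutions. They note that this requires knowing how fast the objective falls off near its maximizers.

**Contributions.** We answer this question, with matching upper and lower bounds, in a setting that includes convex domains. We start from an idea of Krishnan, Al Makdah and Pasqualetti [3]: in Lipschitz-constrained learning, the multipliers of the constraint weight a Laplacian, and stationarity is a Poisson equation for that Laplacian. They use this structure to compute an unknown minimizer. We prescribe the solution and construct the multipliers.

In Section 2 we show that such multipliers exist as soon as the neighborhood radius exceeds a constant multiple of the sampling resolution. Problem (1) therefore has no discretization error. In Section 3 we deduce that the embedding error is linear in the relative error of the lengths, which is optimal. In Section 4 we obtain the exact order of the error on an isometrically embedded manifold.

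**Related work.** Write $\varepsilon$ for the sampling resolution, which has order $(\log n/n)^{1/d}$ for random samples. The consistency theorem of [2] requires $\varepsilon/r\to0$. Building on Paprotny and Garcke [5], Arias-Castro, Javanmard and Pelletier [6] bound the root-mean-square error of MVU on convex domains by a multiple of the relative error of shortest-path distances. Their estimate of that error has order $r^2+(\varepsilon/r)^2$, which is at best $\varepsilon$. To our knowledge this is the best earlier guarantee for MVU. Arias-Castro and Chau [7] reach order $\varepsilon^2$ on convex domains with a different algorithm, which first reconstructs the surface by a mesh.

For localization with equality constraints and exact distances, So and Ye [8] characterize when the semidefinite relaxation is exact. For adversarial noise on a random geometric graph in a cube, Javanmard and Montanari [4] analyze trace minimization. They bound the mean entrywise error of the Gram matrix by $C(nr^d)^5\Delta/r^4$, and show that their program can incur an error of order $\min\{\Delta/r^4,1\}$.

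The duality between MVU and the maximization of a Laplacian spectral gap is due to Sun, Boyd, Xiao and Diaconis [9]; see also [10] and, on manifolds, [11]. Our certificate is a stress in the sense of Connelly [12], and a discrete counterpart of the Stein kernels in [13]. Its construction borrows routing along paths from [14] and averaging over segments that end in a ball from [15]. The new step is to obtain exact stationarity with nonnegative weights on an irregular sample.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $B(z,s)$ for a closed ball. The empirical measure of the $x_i$ is $\mu_n$, and $\mathbb E_n$ is the average over $i$. For a probability vector $m$, we set $\bar u_m=\sum_i m_iu_i$ and $\operatorname{Var}_m(u)=\sum_i m_i|u_i-\bar u_m|^2$, and omit $m$ when it is uniform. A vector $u\in\mathbb R^n$ is *affine* if $u_i=\alpha+\langle b,x_i\rangle$ for some $\alpha$ and $b$. The positive constants $c,C$ may change from line to line. They never depend on $n,p,\varepsilon$ or $r$.

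## 2 Lipschitz-constrained variance maximization and exact recovery

The setting of this section and the next is deterministic. Let $D\subset\mathbb R^d$, $d\ge2$, be compact with diameter at most $1$, and let $x_1,\dots,x_n\in D$. We make two assumptions, with parameters $\rho,\varepsilon>0$ and $A\ge1$.

- **(A1)** Every segment from a point of $D$ to a point of $B(\bar x,2\rho)$ lies in $D$.
- **(A2)** For every $z\in D$, we have $A^{-1}\varepsilon^d\le\mu_n(B(z,\varepsilon))\le A\varepsilon^d$.

In particular $\rho\le1/4$. Constants in Sections 2 and 3 depend only on $d,\rho,A$. The edges that we need are
$$
E_r=\big\{\{i,j\}:\ |x_i-x_j|\le r,\ [x_i,x_j]\subset D\big\}.
$$

After squaring the constraints, the Lagrangian of (1) is
$$
\mathcal L(y,\lambda)=\operatorname{Var}(y)-\sum_{\{i,j\}\in E}\lambda_{ij}\big(|y_i-y_j|^2-\ell_{ij}^2\big).
$$
Its quadratic part compares the variance with the Dirichlet form of the $\lambda$-weighted Laplacian. For the stability analysis we also need this comparison for perturbed masses. Call a probability vector $m$ *admissible* if $|nm_i-1|\le\rho$ for all $i$.

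**Theorem 2.1** ***(Exact Laplacian multipliers).*** *There are constants $K,C$ with the following property. If (A1) and (A2) hold and $K\varepsilon\le r\le1$, then for every admissible $m$ there are symmetric weights $\lambda_{ij}$ that satisfy:*

1. *Feasibility: $\lambda_{ij}\ge0$, $\lambda_{ij}=0$ outside $E_r$, and $\sum_{\{i,j\}}\lambda_{ij}\le C/r^2$.*
2. *Spectral bound: for every $u\in\mathbb R^n$,*
$$
\sum_{\{i,j\}}\lambda_{ij}(u_i-u_j)^2\ \ge\ \operatorname{Var}_m(u), \tag{2}
$$
*with equality when $u$ is affine.*
3. *Stationarity: for every $i$, we have $\sum_j\lambda_{ij}(x_i-x_j)=m_i(x_i-\bar x_m)$.*

The third statement is a Poisson equation on the graph, solved exactly by the latent coordinates. The second says that these coordinates belong to the first nonzero eigenvalue, which makes the stationary point a global maximizer. Indeed, suppose that $E\supset E_r$ and $\ell_{ij}=|x_i-x_j|$. Applying (2) to each coordinate of a feasible $y$ gives
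$$
\operatorname{Var}(y)\le\sum\lambda_{ij}|y_i-y_j|^2\le\sum\lambda_{ij}|x_i-x_j|^2=\operatorname{Var}(x).
$$
Thus $x$ solves (1). Theorem 3.1 will show that it is the only solution up to rigid motions.

This conclusion cannot be reached one pair at a time. Two distant points can always be pulled apart to their shortest-path distance, which typically exceeds their true distance. The theorem shows that such a gain is always offset by losses on other pairs.

The proof, in Appendix B, first ties every sample point to a small ellipsoid around the mean. The strengths of these long ties are chosen so that an analogue of (2) holds. We then cut each tie into short links and spread the endpoints of the links over nearby sample points. Spreading adds energy, which we cancel exactly on affine functions by a signed correction. The correction is smaller than the total weight of the links by a factor $O(\varepsilon/r)$, so the final weights are nonnegative.

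As an example, let $D$ be a cross formed by two rectangles with a common center, sampled uniformly. It is star-shaped with respect to the intersection of the rectangles, so the theorem applies to large samples. Shortest paths between adjacent arms bend around a corner and overestimate distances by a fixed factor. MVU nevertheless returns the sample exactly.

## 3 Stability under inexact lengths and fundamental bound

We now allow errors in the lengths. Assume that $E\supset E_r$ and that, for some $\eta,\Delta\ge0$,
$$
\ell_{ij}^2\ge(1-\eta)|x_i-x_j|^2\ \text{ on }E,\qquad \ell_{ij}^2\le|x_i-x_j|^2+\Delta\ \text{ on }E_r. \tag{3}
$$
The errors are otherwise arbitrary.

**Theorem 3.1** ***(Linear stability).*** *Assume (A1), (A2), $K\varepsilon\le r\le1$ and (3), with $\delta:=\eta+\Delta/r^2\le1$. Take $\bar x=0$. Then Problem (1) has a solution, and every centered solution $y$ satisfies:*

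1. *Embedding: $\operatorname{err}(\hat y)\le C\delta$.*
2. *Gram matrix: $n^{-2}\sum_{i,j}|\langle y_i,y_j\rangle-\langle x_i,x_j\rangle|\le C\delta$.*
3. *Unprojected solution: $\mathbb E_n|y-Ux|^2\le C\delta$ for some linear isometry $U:\mathbb R^d\to\mathbb R^p$.*

*In particular, if $\delta=0$, every solution is congruent to $x$.*

No estimator based on $(E,\ell)$ can improve the order $\Delta/r^2$ in this model. To see this, let $\Delta\le r^2$ and $\gamma=(1-\Delta/(4r^2))^{1/2}$. Take $E=E_{2r}$ and $\ell_{ij}=|x_i-x_j|$. These data satisfy (3) with $\eta=0$ for the configuration $x$. They also satisfy it for $\gamma x\subset\gamma D$, which obeys (A1) and (A2) with comparable parameters. The errors of any estimate against the two configurations add up to at least $(1-\gamma)\mathbb E_n|x|\ge c\Delta/r^2$.

Consider, for instance, the localization problem of [4]. The points are uniform in a cube, and the squared distances between points at distance at most $r$ are observed with errors at most $\Delta\le r^2/2$. Let $\ell_{ij}^2$ be the observation plus $\Delta$. Then (3) holds with parameters $0$ and $2\Delta$. By Appendix D(i), Theorem 3.1 applies with high probability once $r\ge K(\log n/n)^{1/d}$, for $K$ depending only on $d$.

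The bound on $\operatorname{err}(\hat y)$ then gives a mean entrywise error $O(\Delta/r^2)$ for the Gram matrix of $\hat y$, which is the loss used in [4]. Compared with the bound there, the factor $(nr^d)^5$ disappears and $r^{-4}$ becomes $r^{-2}$. Trace maximization thus tolerates errors that are a small constant fraction of $r^2$, whereas trace minimization can fail at order $r^4$.

## 4 Convergence rates on isometric manifolds

Let $D\subset\mathbb R^d$ be compact with diameter at most $1$. Let $\mu$ be a probability measure on $D$ with a density bounded above and away from zero. Assume that $D$ is star-shaped with respect to every point of some ball centered at the mean of $\mu$. This holds for every convex body.

Let $F$ be an injective $C^2$ map from a neighborhood of $D$ into a Euclidean space, with $(\mathrm dF)^{\mathsf T}\mathrm dF=I$. We observe $X_i=F(x_i)$, where the $x_i$ are independent with law $\mu$, and solve (1) with
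$$
E=\{\{i,j\}:|X_i-X_j|\le r\},\qquad \ell_{ij}=|X_i-X_j|.
$$

**Theorem 4.1** ***(Sharp rate for the solutions of MVU).*** *There are positive constants $K,r_0,c,C$, depending only on $D,\mu,F$, such that the following holds for all large $n$ with probability at least $1-n^{-2}$. For every $r$ with $K(\log n/n)^{1/d}\le r\le r_0$, every centered solution $y$ satisfies:*

1. *Exact recovery: if $F$ is affine on $D$, then $y$ is congruent to $x$.*
2. *Exact order: if $F$ is not affine on $D$, then $cr^2\le\operatorname{err}(\hat y)\le Cr^2$.*
3. *Stronger norms: for some $O\in\mathrm O(d)$ and some linear isometry $U$,*
$$
\big(\mathbb E_n|\hat y-O(x-\bar x)|^2\big)^{1/2}\le Cr^{1+\frac1{d+1}},\qquad \max_i|y_i-U(x_i-\bar x)|\le Cr^{\frac2{d+2}}.
$$

At the smallest permitted radius, the mean error on a curved manifold has order $(\log n/n)^{2/d}$. At this radius the bound of [6] does not tend to zero. The third statement also improves on the best rate in [6] in the root-mean-square norm used there. The condition on $r$ is optimal up to its constant: below a small multiple of $(\log n/n)^{1/d}$, a random geometric graph is disconnected with high probability [16], and (1) is then unbounded.

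The lower bound holds for every curved embedding, the Swiss roll included. It comes from the shortening of arcs into chords. Throughout the permitted range, the order of the error is therefore smallest at the smallest radius.

## 5 Conclusion

We constructed explicit Lagrange multipliers for MVU, in the form of a graph Laplacian whose first eigenvectors include the latent coordinates. They yield exact recovery at the connectivity scale, optimal stability under adversarial errors, and the exact order of the mean error on isometric manifolds.

Two questions remain. We do not know whether the exponents in Theorem 4.1(3) are sharp. We also give no rate on general domains, where MVU can converge to a map that is not an isometry [2].

## References

[1] K. Q. Weinberger and L. K. Saul. Unsupervised learning of image manifolds by semidefinite programming. *International Journal of Computer Vision*, 70, 2006.

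[2] E. Arias-Castro and B. Pelletier. On the convergence of maximum variance unfolding. *Journal of Machine Learning Research*, 14:1747–1770, 2013.

[3] V. Krishnan, A. A. Al Makdah, and F. Pasqualetti. Lipschitz bounds and provably robust training by Laplacian smoothing. *NeurIPS*, 2020.

[4] A. Javanmard and A. Montanari. Localization from incomplete noisy distance measurements. *Foundations of Computational Mathematics*, 13, 2013.

[5] A. Paprotny and J. Garcke. On a connection between maximum variance unfolding, shortest path problems and Isomap. *AISTATS*, 2012.

[6] E. Arias-Castro, A. Javanmard, and B. Pelletier. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *Journal of Machine Learning Research*, 21, 2020.

[7] E. Arias-Castro and P. A. Chau. Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. *Information and Inference*, 12, 2023.

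[8] A. M.-C. So and Y. Ye. Theory of semidefinite programming for sensor network localization. *Mathematical Programming*, 109, 2007.

[9] J. Sun, S. Boyd, L. Xiao, and P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review*, 48, 2006.

[10] F. Göring, C. Helmberg, and M. Wappler. The rotational dimension of a graph. *Journal of Graph Theory*, 66, 2011.

[11] S. Nayatani. First-eigenvalue maximization and inflation of maps. arXiv:2506.05681, 2025.

[12] R. Connelly. Rigidity and energy. *Inventiones Mathematicae*, 66, 1982.

[13] T. Cui, X. Tong, and O. Zahm. Optimal Riemannian metric for Poincaré inequalities and how to ideally precondition Langevin dynamics. arXiv:2404.02554, 2024.

[14] P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*, 1, 1991.

[15] M. E. Bogovskii. Solution of the first boundary value problem for the equation of continuity of an incompressible medium. *Soviet Mathematics Doklady*, 20, 1979.

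[16] M. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.

[17] Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102, 2015.

## Appendix A. Mathematical preliminaries

We assume (A1) and (A2). By enlarging $K$, we may also assume $\varepsilon\le\rho/4$.

**Counting sample points.** Covering and packing by balls of radius $\varepsilon$ centered in $D$ give, for $s\ge\varepsilon$,
$$
\mu_n(B(z,s))\le Cs^d\ \text{ for all }z\in\mathbb R^d,\qquad \mu_n(B(z,s))\ge cs^d\ \text{ if }B(z,s)\subset D. \tag{4}
$$

**Admissible masses.** If $m$ is admissible, then $|\bar x_m-\bar x|=|\sum_i(m_i-1/n)(x_i-\bar x)|\le\rho$. Hence $D$ is star-shaped with respect to every point of $B(\bar x_m,\rho)$. For a unit vector $e$, the ball $B(\bar x_m+\rho e/2,\rho/4)$ has $m$-mass at least $c$ by (4). The covariance matrix $\Sigma$ of $x$ under $m$ therefore satisfies
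$$
cI\preceq\Sigma\preceq I. \tag{5}
$$

**Local averages.** We replace a point of $D$ by a distribution on nearby sample points with prescribed moments.

**Lemma A.1.** *Let $\kappa=(8d)^{-1/2}$. There is $\theta\in(0,1/2]$, depending only on $d$, with the following property. Whenever $B(z,R)\subset D$ and $\theta R\ge\varepsilon$, there is a probability vector $\omega^{z,R}$, measurable in $z$, such that:*

- *it is supported on $\{j:x_j\in B(z,R)\}$, and under it $x$ has mean $z$ and covariance $\kappa^2R^2I$;*
- *$\omega_j^{z,R}\le C/(nR^d)$ for all $j$, and $\omega_j^{z,R}\ge c/(nR^d)$ if $x_j\in B(z,\theta R)$.*

*Proof.* Rescale $B(z,R)$ to the unit ball. Let $t=1/(2\sqrt d)$, and give the grid $\{-t,0,t\}^d$ the product weights $q^0$ with marginals $(\frac14,\frac12,\frac14)$. This distribution has mean $0$ and covariance $\kappa^2I$.

Let $M_0$ be the matrix whose columns list the monomials of degree at most two at the grid points. It has full row rank, because a polynomial of degree at most two that vanishes on the grid is zero. Replace each grid point by the uniform distribution on the sample points within distance $\theta$ of it. The new moment matrix satisfies $M=M_0+O(\theta)$. For small $\theta$, the weights
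$$
q=q^0+M^{\mathsf T}(MM^{\mathsf T})^{-1}(M_0-M)q^0
$$
are all at least $4^{-d}/2$, and $Mq=M_0q^0$. The corresponding mixture has the required mass, mean and covariance. By (4), each of its components is uniform on between $cnR^d$ and $CnR^d$ points. This gives the upper bound, and the component at the origin gives the lower bound. ∎

**Perturbation of eigenspaces.** We use the following case of [17, Theorem 2]. Let $S\succeq0$ have rank $d$ and nonzero eigenvalues at least $c_0$. Let the columns of $U$ be an orthonormal basis of its range. If the columns of $\hat U$ are top $d$ orthonormal eigenvectors of a symmetric matrix $\hat S$, then for some $O\in\mathrm O(d)$,
$$
\|\hat U^{\mathsf T}-OU^{\mathsf T}\|\le 2^{3/2}\sqrt d\,\|\hat S-S\|/c_0. \tag{6}
$$

## Appendix B. Proof of Theorem 2.1 (Exact Laplacian multipliers)

Translate so that $\bar x_m=0$. Then $|z|\le1$ on $D$, and each convex set $\Gamma_i=\operatorname{conv}(\{x_i\}\cup B(0,\rho))$ lies in $D$.

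*(i) A long-range inequality.* Let $\nu$ be the uniform distribution on the ellipsoid $H=\sqrt{(d+2)\beta}\,\Sigma^{1/2}B(0,1)$. It has mean $0$ and covariance $\beta\Sigma$. By (5), we can fix constants $\beta\in(0,1/2]$ and $a>0$ such that
$$
B(0,4a)\subset H\subset B(0,\rho/2),\qquad |z^{\mathsf T}\Sigma^{-1}h|\le\tfrac12\quad\text{for }z\in D,\ h\in H.
$$
Define a measure on $\{1,\dots,n\}\times H$ by
$$
\pi(i,dh)=\frac{m_i\,(1+x_i^{\mathsf T}\Sigma^{-1}h)}{1-\beta}\,\nu(dh).
$$
It satisfies $c\,dh/n\le\pi(i,dh)\le C\,dh/n$ on $H$. The marginals of $(1-\beta)\pi$ are $m$ and $\nu$.

Let $u\in\mathbb R^n$ and $f\in L^2(\nu)$. Write
$$
u_i=\alpha+\langle b,x_i\rangle+u_i^\circ,\qquad f(h)=\alpha'+\langle b',h\rangle+f^\circ(h),
$$
where $u^\circ$ and $f^\circ$ are orthogonal to affine functions in $L^2(m)$ and $L^2(\nu)$ respectively. Then $(1-\beta)\int u_if(h)\,d\pi=\alpha\alpha'+\beta\, b^{\mathsf T}\Sigma b'$. Expanding the square gives
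$$
\begin{aligned}
(1-\beta)\int(u_i-f(h))^2d\pi={}&(1-\beta)\,b^{\mathsf T}\Sigma b+\|u^\circ\|_{L^2(m)}^2+\|f^\circ\|_{L^2(\nu)}^2\\
&+(\alpha-\alpha')^2+\beta\,(b-b')^{\mathsf T}\Sigma(b-b').
\end{aligned}
$$
Since $\operatorname{Var}_m(u)=b^{\mathsf T}\Sigma b+\|u^\circ\|^2_{L^2(m)}$, we obtain
$$
\int(u_i-f(h))^2\,d\pi\ \ge\ \operatorname{Var}_m(u), \tag{7}
$$
with equality when $u$ and $f$ come from the same affine function.

*(ii) Subdivision into short links.* Set
$$
N=\lceil2/r\rceil,\qquad R_0=3\varepsilon/\theta,\qquad R_1=a/N,\qquad \tau=R_0/R_1.
$$
Then $\tau\le C/K$. We take $K$ large enough that $\tau\le1$. In particular, $N\varepsilon\le a$ and $R_0\le R_1\le\rho/(8N)$.

For each $(i,h)$ define
$$
z_k=x_i+\frac kN(h-x_i),\qquad z_k'=\Big(1-\frac1N\Big)z_k,\qquad 0\le k\le N.
$$
By convexity, $\Gamma_i$ contains $B(z_k,k\rho/(2N))$ and $B(z_k',\rho/N)$. Lemma A.1 therefore defines
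$$
\varphi^k=\omega^{z_k,R_0},\qquad \psi^k=\omega^{z_k',R_1},\qquad 1\le k\le N.
$$
Let $\varphi^0$ be the point mass at $i$. We introduce the link forms and the correction forms
$$
\begin{aligned}
P_k(u)&=\sum_{j,l}\varphi^k_j\varphi^{k+1}_l(u_j-u_l)^2, &&0\le k<N,\\
S_k(u)&=\tau^2\operatorname{Var}_{\psi^k}(u)+\frac1{\kappa^2R_1^2}\sum_{j,l}\varphi^k_j\psi^k_l\,\langle x_j-z_k,\,x_l-z_k'\rangle\,(u_j-u_l)^2, &&1\le k\le N.
\end{aligned}
$$
With $n_k=2$ for $k<N$ and $n_N=1$, let
$$
Q(u)=N\int\Big[\sum_{k=0}^{N-1}P_k(u)+\sum_{k=1}^Nn_kS_k(u)\Big]\,d\pi(i,h).
$$

Using $\operatorname{Var}_\psi(u)=\frac12\sum_{j,l}\psi_j\psi_l(u_j-u_l)^2$, we write $Q(u)=\sum_{j,l}w_{jl}(u_j-u_l)^2$ over ordered pairs, with
$$
w=w^{\rm link}+w^{\rm var}+w^{\rm cross}.
$$
The three terms come from the $P_k$, the first terms of the $S_k$, and the second terms of the $S_k$. Only $w^{\rm cross}$ can be negative.

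Every pair that occurs lies in a common set $\Gamma_i$ and has length at most $1/N+2R_1\le r$. It therefore belongs to $E_r$ when $j\ne l$. Moreover,
$$
\frac{|\langle x_j-z_k,x_l-z_k'\rangle|}{\kappa^2R_1^2}\le\frac{\tau}{\kappa^2}\quad\text{whenever }\varphi_j^k\psi_l^k\ne0. \tag{8}
$$
Since $\pi$ has mass at most $2$, it follows that $\sum_{j,l}|w_{jl}|\le CN^2\le C/r^2$.

*(iii) The spectral bound.* Fix $(i,h)$ and $k\ge1$. The least squares slopes of $u$ under $\varphi^k$ and $\psi^k$ are
$$
G=\frac1{\kappa^2R_0^2}\sum_j\varphi_j^ku_j(x_j-z_k),\qquad G'=\frac1{\kappa^2R_1^2}\sum_l\psi_l^ku_l(x_l-z_k').
$$
Expand $(u_j-u_l)^2$ in the second term of $S_k$. The squares contribute nothing, because the two distributions have means $z_k$ and $z_k'$. That term therefore equals $-2\kappa^2R_0^2\langle G,G'\rangle$. Bessel's inequality gives
$$
\operatorname{Var}_{\varphi^k}(u)\ge\kappa^2R_0^2|G|^2,\qquad \tau^2\operatorname{Var}_{\psi^k}(u)\ge\kappa^2R_0^2|G'|^2.
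$$
Hence
$$
\operatorname{Var}_{\varphi^k}(u)+S_k(u)\ \ge\ \kappa^2R_0^2|G-G'|^2\ \ge\ 0, \tag{9}
$$
and the left side vanishes when $u$ is affine.

Let $a_k=\sum_j\varphi_j^ku_j$. Then $a_0=u_i$, while $a_N=f(h):=\sum_j\omega_j^{h,R_0}u_j$ does not depend on $i$. We have
$$
P_k(u)=(a_k-a_{k+1})^2+\operatorname{Var}_{\varphi^k}(u)+\operatorname{Var}_{\varphi^{k+1}}(u).
$$
In $\sum_kP_k$, the variance under $\varphi^k$ appears $n_k$ times for $k\ge1$, and the variance under $\varphi^0$ is zero. By (9), the Cauchy–Schwarz inequality and (7),
$$
Q(u)\ \ge\ N\int\sum_{k=0}^{N-1}(a_k-a_{k+1})^2\,d\pi\ \ge\ \int(u_i-f(h))^2\,d\pi\ \ge\ \operatorname{Var}_m(u).
$$
If $u$ is affine, the $a_k$ are equally spaced and $f$ is the same affine function. All three inequalities are then equalities.

*(iv) Upper bound on the signed weights.* Let $t_j=\operatorname{dist}(x_j,\mathbb R^d\setminus D)\le1$. Call an ordered pair $(j,l)$ *inward* if
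$$
|x_l-(1-1/N)x_j|\le2a/N.
$$
If $\varphi_j^k\psi_l^k\ne0$, then $(j,l)$ is inward, since $R_0+R_1\le2a/N$. Thus $w^{\rm cross}$ vanishes on all other pairs.

If $k\ge1$ and $\varphi_j^k\ne0$, then $t_j\ge k\rho/(2N)-R_0\ge k\rho/(4N)$. So at most $4Nt_j/\rho$ values of $k$ contribute to $w^{\rm cross}_{jl}$. For each of them,
$$
\pi\{(i,h):|z_k-x_j|\le R_0\}\le C\varepsilon^d.
$$
Indeed, if $k\le N/2$, fixing $h$ confines $x_i$ to a ball of radius $2R_0$, and (4) applies. If $k>N/2$, fixing $i$ confines $h$ to a ball of radius $2R_0$. With (8) and Lemma A.1, we get
$$
|w_{jl}^{\rm cross}|\ \le\ CN\cdot Nt_j\cdot\varepsilon^d\cdot\tau\cdot\frac1{n\varepsilon^d}\cdot\frac{N^d}n\ =\ C\tau\,\frac{N^{d+2}t_j}{n^2}. \tag{10}
$$

*(v) Lower bound on the link weights.* Let $(j,l)$ be inward. Then $x_l=x_j+v/N$, where $v=h_0-x_j$ for some $h_0$ with $|h_0|\le2a$. Note that $|v|\le1$. We claim that for each integer $0\le k\le aNt_j$, the form $P_k$ contributes at least $cN^{d+1}/n^2$ to $w_{jl}^{\rm link}$.

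For $k=0$, take $i=j$ and $h\in B(h_0,N\varepsilon)\subset H$. This set has $\pi$-measure at least $c(N\varepsilon)^d/n$. On it, $\varphi_j^0=1$ and $|z_1-x_l|\le\varepsilon$, so $\varphi_l^1\ge c/(n\varepsilon^d)$. Including the factor $N$ in $Q$ proves the claim.

For $k\ge1$, put $s=k/N\le at_j\le1/2$, and define
$$
x^*=x_j-sv,\qquad h^*=h_0-sv.
$$
The $k$th and $(k+1)$st subdivision points of $[x^*,h^*]$ are exactly $x_j$ and $x_l$. Consider all $(i,h)$ with
$$
h=h^*+\zeta,\quad|\zeta|\le N\varepsilon/2,\qquad x_i=x^*+\xi,\quad\Big|\xi+\frac{s\zeta}{1-s}\Big|\le\varepsilon.
$$
Here $|h|\le4a$, so $h\in H$. For fixed $\zeta$, the point $x_i$ ranges over a ball of radius $\varepsilon$. Its center is within $s+2s|\zeta|\le2s\le t_j$ of $x_j$, and hence lies in $D$. By (A2), the set of these $(i,h)$ has $\pi$-measure at least $c(N\varepsilon)^d\varepsilon^d$. On this set,
$$
|z_k-x_j|=|(1-s)\xi+s\zeta|\le\varepsilon,\qquad |z_{k+1}-x_l|\le\varepsilon+\frac{|\zeta-\xi|}N\le\varepsilon+\frac{2|\zeta|+\varepsilon}N\le3\varepsilon.
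$$
Since $\theta R_0=3\varepsilon$, Lemma A.1 gives $\varphi_j^k\varphi_l^{k+1}\ge c/(n\varepsilon^d)^2$. This proves the claim.

There are at least $aNt_j$ such integers $k$, so $w_{jl}^{\rm link}\ge cN^{d+2}t_j/n^2$. The constants here and in (10) do not depend on $K$. Choosing $K$ large makes $\tau$ small, and then
$$
w_{jl}\ge c\,\frac{N^{d+2}t_j}{n^2}\ \text{ on inward pairs},\qquad w_{jl}\ge0\ \text{ on all pairs}. \tag{11}
$$

*(vi) The multipliers.* Set $\lambda_{jl}=w_{jl}+w_{lj}$ for $j\ne l$. Feasibility follows from step (ii) and (11), and the spectral bound from step (iii). The form $Q-\operatorname{Var}_m$ is positive semidefinite and vanishes on each coordinate of $x$. Those coordinates therefore lie in the kernel of its matrix, which is the stationarity equation. ∎

## Appendix C. Proof of Theorem 3.1 (Linear stability)

*(i) Comparison of variances.* By Theorem 2.1 and (3), every feasible $y$ and every admissible $m$ satisfy
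$$
\operatorname{Var}_m(y)\le\sum\lambda_{ij}\big(|x_i-x_j|^2+\Delta\big)\le\operatorname{Var}_m(x)+C\delta. \tag{12}
$$
The centered feasible set is thus compact, and a solution exists. Let $y$ be a centered solution. Since $\sqrt{1-\eta}\,x$ is feasible,
$$
\operatorname{Var}(y)\ge\operatorname{Var}(x)-\delta. \tag{13}
$$

*(ii) Variation of the masses.* Let $g\in\mathbb R^n$ have mean zero and $\|g\|_\infty\le\rho$. Both vectors $m^\pm=(1\pm g)/n$ are admissible, and
$$
\tfrac12\big(\operatorname{Var}_{m^+}(y)+\operatorname{Var}_{m^-}(y)\big)=\operatorname{Var}(y)-|\mathbb E_n[gy]|^2.
$$
The same identity holds for $x$. Average (12) over $m^\pm$ and use (13). After centering and rescaling $g$, this gives
$$
|\mathbb E_n[gx]|^2-|\mathbb E_n[gy]|^2\le C\delta\,\|g\|_\infty^2\qquad\text{for all }g\in\mathbb R^n. \tag{14}
$$

*(iii) The linear part.* Write $y_i=Tx_i+v_i$, where $\mathbb E_nv=0$ and $\mathbb E_n[vx^{\mathsf T}]=0$. Let $\Sigma=\mathbb E_n[xx^{\mathsf T}]$. For a unit vector $e$, the function $g^e=\langle e,\Sigma^{-1}x\rangle$ is bounded by $C$, by (5). It satisfies $\mathbb E_n[g^ex]=e$ and $\mathbb E_n[g^ey]=Te$. By (14), the matrix $W=T^{\mathsf T}T-I+C\delta I$ is positive semidefinite.

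On the other hand, $\operatorname{Var}(y)=\operatorname{tr}(\Sigma T^{\mathsf T}T)+\mathbb E_n|v|^2$. So (12) gives $\operatorname{tr}(\Sigma W)+\mathbb E_n|v|^2\le C\delta$. Using (5) again,
$$
\|T^{\mathsf T}T-I\|\le C\delta,\qquad \mathbb E_n|v|^2\le C\delta. \tag{15}
$$
The polar decomposition of $T$ provides a linear isometry $U$ with $\|T-U\|\le C\delta$. This proves the third statement.

*(iv) The tangential residual.* Fix a unit vector $e$ and let $\sigma_i=\operatorname{sign}\langle Te,v_i\rangle$. Let $\sigma^\circ$ be $\sigma$ minus its orthogonal projection onto the affine vectors. By (5), $\|\sigma^\circ\|_\infty\le C$. For $g=g^e-\sigma^\circ$, we have
$$
\mathbb E_n[gx]=e,\qquad \mathbb E_n[gy]=Te-\mathbb E_n[\sigma v].
$$
Then (14) reads
$$
1-|Te|^2+2\,\mathbb E_n|\langle Te,v\rangle|-|\mathbb E_n[\sigma v]|^2\le C\delta.
$$
By (15), $\mathbb E_n|\langle Te,v\rangle|\le C\delta$. Summing over an orthonormal basis gives
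$$
\mathbb E_n|T^{\mathsf T}v|\le C\delta. \tag{16}
$$

*(v) Gram matrix and principal components.* The second statement follows from (15), (16) and the identity
$$
\langle y_i,y_j\rangle-\langle x_i,x_j\rangle=x_i^{\mathsf T}(T^{\mathsf T}T-I)x_j+\langle x_i,T^{\mathsf T}v_j\rangle+\langle T^{\mathsf T}v_i,x_j\rangle+\langle v_i,v_j\rangle.
$$

The covariance of $y$ is $T\Sigma T^{\mathsf T}+\mathbb E_n[vv^{\mathsf T}]$, which is within $C\delta$ of $U\Sigma U^{\mathsf T}$. By (5) and (6), its matrix $\hat U$ of top $d$ eigenvectors satisfies $\|\hat U^{\mathsf T}-OT^{\mathsf T}\|\le C\delta$ for some $O\in\mathrm O(d)$. Since $\hat y_i=\hat U^{\mathsf T}y_i$,
$$
|\hat y_i-Ox_i|\le C\delta\,(|y_i|+|x_i|)+|T^{\mathsf T}v_i|.
$$
Averaging and using (12) and (16) proves the first statement. ∎

## Appendix D. Proof of Theorem 4.1 (Sharp rate)

*(i) Regularity of the sample.* Let $o$ be the mean of $\mu$. Choose $\rho$ so that $D$ is star-shaped with respect to $B(o,3\rho)$. For $z\in D$ and $s\le1$, the set $D\cap B(z,s)$ contains the ball with center $z+\frac s2(o-z)$ and radius $3\rho s/2$. Hence $cs^d\le\mu(B(z,s))\le Cs^d$.

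Let $\varepsilon=K_0(\log n/n)^{1/d}$, and take an $\varepsilon/2$-net of $D$ with $O(\varepsilon^{-d})$ points. Apply Chernoff's bound to the balls of radii $\varepsilon/2$ and $3\varepsilon/2$ around these points. For $K_0$ large, all their empirical masses are within a factor $2$ of their expectations, except with probability at most $n^{-3}$. This gives (A2), with $A$ independent of $n$.

Let $a\le\rho$ be the constant of Appendix B. By Hoeffding's inequality, $|\bar x-o|\le a$ except with exponentially small probability. This gives (A1). We work on the intersection of these events and take $K$ large enough for Theorem 2.1.

*(ii) Chords and the upper bound.* Suppose that $[z,z+v]$ lies in the domain of $F$, and let $\gamma(t)=F(z+tv)$. Since $|\gamma'|=|v|$,
$$
|v|^2-|F(z+v)-F(z)|^2=\frac12\int_0^1\!\!\int_0^1|\gamma'(t)-\gamma'(t')|^2\,dt\,dt'. \tag{17}
$$
Thus $\ell_{ij}\le|x_i-x_j|$ on $E_r$, and $E\supset E_r$.

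Now let $\{i,j\}\in E$. By injectivity and compactness, $|x_i-x_j|$ is uniformly small when $r_0$ is small. The segment $[x_i,x_j]$ then lies in a fixed compact subset of the domain of $F$, and the right side of (17) is at most $C|x_i-x_j|^4$. It follows that $|x_i-x_j|\le2r$, and that (3) holds with $\Delta=0$ and $\eta=Cr^2$. If $F$ is affine on $D$, it preserves all distances in $D$, and we may take $\eta=0$. Theorem 3.1 gives the first statement and the upper bound in the second.

*(iii) The lower bound.* Suppose that $F$ is not affine on $D$. The interior of $D$ is connected and dense in $D$, so $\mathrm d^2F(z_0)\ne0$ at some interior point $z_0$. A nonzero quadratic map is nonzero on a dense set. We can therefore choose $h_1\in B(o,a/2)$ such that $\mathrm d^2F(z_0)[h_1-z_0,h_1-z_0]\ne0$. By continuity, there are $s_0\in(0,a/2]$ and a unit vector $e$ such that $B(z_0,2s_0)\subset D$ and
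$$
\langle e,\mathrm d^2F(z)[v,v]\rangle\ge c\quad\text{whenever }|z-z_0|\le2s_0\text{ and }|v-(h_1-z_0)|\le2s_0. \tag{18}
$$

Use the weights of Appendix B for uniform $m$, whose construction is centered at $\bar x$. Take $K$ large and $r_0$ small, so that $\varepsilon\le s_0/N$ and $2/N\le s_0$. Consider the ordered pairs $(j,l)$ with
$$
x_j\in B(z_0,s_0),\qquad x_l\in B\big(x_j+(h_1-x_j)/N,\ s_0/N\big).
$$
By (4), there are at least $cn^2N^{-d}$ of them. Each is inward, because $|h_1-\bar x|+s_0\le2a$, and each has $t_j\ge s_0$. By (11), its weight is at least $cN^{d+2}/n^2$. By (17) and (18), it satisfies $|x_j-x_l|^2-\ell_{jl}^2\ge cN^{-4}$. On all other pairs in $E_r$ this difference is nonnegative. Therefore
$$
\operatorname{Var}(\hat y)\le\operatorname{Var}(y)\le\sum_{j,l}w_{jl}\ell_{jl}^2\le\operatorname{Var}(x)-cN^{-2}\le\operatorname{Var}(x)-cr^2.
$$

From now on, translate so that $\bar x=0$. For any $O\in\mathrm O(d)$,
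$$
|x_i|^2-|\hat y_i|^2\le2|x_i|\,(|x_i|-|\hat y_i|)\le2|\hat y_i-Ox_i|.
$$
Averaging gives $\operatorname{err}(\hat y)\ge cr^2$.

*(iv) Stronger norms.* Fix $i$ and $s\in[r,1]$. The convex set $\Gamma=\operatorname{conv}(\{x_i\}\cup B(0,2\rho))\subset D$ contains $B((1-s)x_i,2\rho s)$. By (4), at least $cns^d$ points $x_j$ lie in $B((1-s)x_i,\rho s)$. Each satisfies $|x_j-x_i|\le2s$ and $B(x_j,\rho s)\subset\Gamma$.

Divide $[x_i,x_j]$ into $J=\lceil4s/r\rceil\le5s/r$ equal parts. Around every interior subdivision point, $\Gamma$ contains a ball of radius $\rho s/J\ge\rho r/5\ge\varepsilon$. Replace each such point by a sample point within distance $\varepsilon$. The resulting path lies in $\Gamma$ and has steps of length at most $r/2+2\varepsilon\le r$. Hence $|y_i-y_j|\le Jr\le5s$, and the same bound holds for $\hat y$.

Let $e_i=y_i-Ux_i$ and $\hat e_i=\hat y_i-Ox_i$, with $U$ and $O$ from Theorem 3.1. For all the indices $j$ above, we have $|e_i|\le|e_j|+7s$ and $|\hat e_i|\le|\hat e_j|+7s$. Average over these $j$, and use $\mathbb E_n|e|^2\le Cr^2$ and $\mathbb E_n|\hat e|\le Cr^2$. This gives
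$$
|e_i|\le7s+Cs^{-d/2}r,\qquad |\hat e_i|\le7s+Cs^{-d}r^2.
$$
Taking $s=r^{2/(d+2)}$ in the first inequality proves the uniform bound. Taking $s=r^{2/(d+1)}$ in the second gives
$$
\mathbb E_n|\hat e|^2\le\max_i|\hat e_i|\cdot\mathbb E_n|\hat e|\le Cr^{2+2/(d+1)},
$$
which is the root-mean-square bound. ∎
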